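# Dimension-Free Schur and Weyl Inequalities for Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex tensor of order $m$ and dimension $n$ has $n(m-1)^{n-1}$ eigenvalues, the roots of its characteristic polynomial. We show that they obey the inequalities of Schur and Weyl, up to constants independent of the dimension. The sum of their squared moduli is at most $C_m(m-1)^{n-1}$ times the squared Frobenius norm of the tensor. For every $0<p<\infty$, the sum of the $p$-th powers of their moduli is bounded in the same way by the Schatten $p$-norms of the flattenings, with a constant depending on $m$ and $p$. Any one flattening suffices when $p\le 2$, and none can be left out when $p>2$. No symmetry, sign or reality assumption is needed. The constants cannot be taken equal to one in general, and we do not determine the best ones. We give applications to hypergraph spectra, to the number of large eigenvalues, and to the trace formula for the E-determinant.

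**Key words:** Tensor, eigenvalue, determinant, singular value, Schur's inequality, Weyl's inequality

## 1 Introduction

Let $\mathcal T=(t_{i_1\ldots i_m})$ belong to the space $\mathbb T(\mathbb C^n,m)$ of complex tensors of order $m\ge3$ and dimension $n\ge2$. Put
$$d=m-1,\qquad D=d^{\,n-1},\qquad N=nD .$$
Write $\mathcal T\mathbf x^{d}$ for the vector with entries $\sum t_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$, and $\mathbf x^{[d]}$ for the vector with entries $x_i^d$. Following Qi [16] and Lim [10], $\lambda$ is an *eigenvalue* of $\mathcal T$ if $\mathcal T\mathbf x^d=\lambda\mathbf x^{[d]}$ for some $\mathbf x\ne\mathbf 0$.

Hu, Huang, Ling and Qi [8] based this theory on the *E-determinant* $\operatorname{Edet}(\mathcal T)$, the resultant of $\mathcal T\mathbf x^d$. With $\mathcal E$ the identity tensor, the eigenvalues are the roots $\lambda_1,\ldots,\lambda_N$ of $\psi(\lambda)=\operatorname{Edet}(\lambda\mathcal E-\mathcal T)$, which we list with multiplicity. Those authors extended several matrix inequalities to tensors. Their versions of the Hadamard and Minkowski inequalities assume that all eigenvalues are real. They asked how to dispense with such assumptions, and which further inequalities carry over.

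For a matrix $A$, the basic control on a complex spectrum is Weyl's inequality [19],
$$\sum_j|\lambda_j(A)|^p\le\sum_j\sigma_j(A)^p=:\|A\|_p^p,\qquad 0<p<\infty ,$$
where $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are the singular values. The case $p=2$ is Schur's inequality [18]. The usual proofs rest on unitary triangularization or on exterior powers, and neither is available for tensors. Cooper [3] met the same obstacle in seeking perturbation bounds. In this paper we prove tensor versions of both inequalities.

**Definition 1.1.** Call the index positions of a tensor its *legs*. For a nonempty proper set $I$ of legs, the *flattening* $\mathcal T_I$ is the matrix whose rows are indexed by the indices in $I$ and whose columns are indexed by the others. For $0<p\le\infty$, put
$$\|\mathcal T\|_p=\max_I\|\mathcal T_I\|_p .$$

Thus $\|\mathcal T\|_2$ is the Frobenius norm $\|\mathcal T\|_F$, and $\|\mathcal T\|_\infty$ is the largest operator norm of a flattening.

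**Theorem 1.1.** *For $m\ge3$ and $0<p<\infty$ there are constants $C_m$ and $C_{m,p}$ such that the following hold for every $n$ and every $\mathcal T\in\mathbb T(\mathbb C^n,m)$.*

*(i) (Schur's inequality)*
$$\sum_{j=1}^N|\lambda_j|^2\le C_m\,(m-1)^{n-1}\sum_{i_1,\ldots,i_m}|t_{i_1\ldots i_m}|^2 .$$

*(ii) (Weyl's inequality)*
$$\sum_{j=1}^N|\lambda_j|^p\le C_{m,p}\,(m-1)^{n-1}\cdot\begin{cases}\min_I\|\mathcal T_I\|_p^p,&0<p<2,\\[2pt] \max_I\|\mathcal T_I\|_p^p,&2<p<\infty.\end{cases}$$

So the exponentially many eigenvalues are controlled by the singular values of a fixed number of matrices of polynomial size. The dependence on $n$ is optimal. The change from minimum to maximum at $p=2$ resembles that in the noncommutative Khintchine inequalities [12].

The earlier general bounds known to us concern one eigenvalue at a time or the product of all of them. These include the Geršgorin-type results of [16, 8], and the result of Friedland and Gaubert [7, Lemma 30] that the spectral radius is at most $n^{(m-2)/2}$ times the spectral norm. The latter gives (i) with $n^{m-1}$ in place of $C_m$. When $n=2$, one can apply the matrix inequalities to Sylvester's matrix. For large $n$, Macaulay's matrix has size $\binom{nd}{n-1}$, which exceeds $N$ by an exponential factor. The recent bounds in [14] use a real positive spectrum. The Schur inequality in [2] concerns t-eigenvalues, which are the eigenvalues of a block circulant matrix.

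The paper proceeds as follows.

Section 2 expresses the large eigenvalues through the E-determinant and treats perturbations of low rank. Section 3 contains the main idea: if a certain polynomial system with random right-hand side has a good approximate solution, then $\mathcal T$ has few large eigenvalues.

Section 4 gives a Hölder inequality for contractions of tensors. We use it in Section 5 to build an approximate solution with an error bound independent of $n$. Theorem 1.1 is proved in Section 6.

Section 7 shows in what sense the theorem is sharp. Applications are in Section 8, and open questions in Section 9.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\oint$ for the mean over the circle $|z|=1$, and $\mathbb E$ for expectation. The letter $C$ denotes constants that may change from line to line. They never depend on $n$ or on the tensors.

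## 2 Large Eigenvalues and the E-Determinant

We use three facts from [8, Sections 2, 3 and 8]. The E-determinant is an irreducible polynomial in the entries. It vanishes exactly when $\mathcal T\mathbf x^d=\mathbf 0$ has a nonzero solution. Finally, $\operatorname{Edet}(\mathcal E-z\mathcal T)=\prod_j(1-z\lambda_j)$.

By Jensen's formula, the continuous function
$$J(\mathcal T):=\frac1D\sum_{j=1}^N\log^+|\lambda_j|$$
satisfies
$$J(\mathcal T)=\frac1D\oint\log|\operatorname{Edet}(\mathcal E-z\mathcal T)| .\tag{2.1}$$
It determines the sums in Theorem 1.1, because
$$\frac1D\sum_{j=1}^N|\lambda_j|^p=p^2\int_0^\infty J(\mathcal T/r)\,r^{p-1}\,dr .\tag{2.2}$$

**Lemma 2.1.** *Fix $\mathcal U\in\mathbb T(\mathbb C^n,m)$, and let $\delta$ be the degree in $t$ of the polynomial $(\mathcal X,t)\mapsto\operatorname{Edet}(\mathcal X+t\mathcal U)$.*

*(i) For $\mathcal X$ outside a proper algebraic subset, this polynomial has $\delta$ distinct roots in $t$. In particular, the tensors with $N$ distinct eigenvalues are dense.*

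*(ii) If some flattening of $\mathcal U$ has rank one, then $\delta\le d^n$.*

**Proof.** (i) The change of variables $(\mathcal X,t)\mapsto(\mathcal X+t\mathcal U,t)$ shows that the polynomial is irreducible. So if $\delta>0$, its discriminant in $t$ is a nonzero polynomial in $\mathcal X$. For the last assertion, take $\mathcal U=-\mathcal E$.

(ii) We have $\mathcal U\mathbf x^d=q(\mathbf x)\mathbf g(\mathbf x)$, where $q$ is a form of degree $b\ge1$ and $\mathbf g$ is a vector of forms of degree $d-b$. Take $\mathcal X$ as in (i) with $\operatorname{Edet}(\mathcal X)\ne0$.

For each root $t$ there is $\mathbf x\neq\mathbf 0$ with $\mathcal X\mathbf x^d+tq(\mathbf x)\mathbf g(\mathbf x)=\mathbf 0$. Here $tq(\mathbf x)\ne0$, so we may scale $\mathbf x$ to make $tq(\mathbf x)=1$. Then $\mathbf x$ determines $t$ and solves $\mathcal X\mathbf x^d+\mathbf g(\mathbf x)=\mathbf 0$. This system has no solution at infinity. It therefore has finitely many solutions, and at most $d^n$ by Bézout's theorem. □

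It follows that the large singular values of any flattening can be reduced to one at a logarithmic cost.

**Proposition 2.1.** *Let $\mathcal X,\mathcal H\in\mathbb T(\mathbb C^n,m)$, and let $\sigma_j$ be the singular values of a flattening $\mathcal H_I$. There is a tensor $\mathcal H'$ such that*
$$\|\mathcal H'\|_F^2=\sum_j\min(\sigma_j,1)^2,\qquad J(\mathcal X+\mathcal H)\le J(\mathcal X+\mathcal H')+d\sum_j\log^+\sigma_j .$$

**Proof.** Write the singular value decomposition as $\mathcal H=\sum_j\sigma_j\mathcal U_j$. The $\mathcal U_j$ are orthonormal, and each $(\mathcal U_j)_I$ has rank one.

For any tensor $\mathcal Y$, the function $J(\mathcal Y+t\mathcal U_j)-d\log|t|$ is subharmonic on $|t|>1$ by (2.1). It is bounded above there by Lemma 2.1(ii). So if $\sigma_j>1$, the maximum principle gives $t_j$ with $|t_j|=1$ and
$$J(\mathcal Y+\sigma_j\mathcal U_j)\le J(\mathcal Y+t_j\mathcal U_j)+d\log\sigma_j .$$
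Replace the coefficients $\sigma_j>1$ in this way, one after another. □

## 3 Approximate Solvability of Polynomial Equations

By [8, Section 3], the system
$$\mathbf x^{[d]}-z\,\mathcal T\mathbf x^d=\mathbf b$$
is solvable whenever $1/z$ is not an eigenvalue. We prove a quantitative statement in the opposite direction. If the system can be solved approximately, by a polynomial in $z$ on the unit disc, then few eigenvalues lie far outside that disc.

From now on $\boldsymbol\xi=(\xi_1,\ldots,\xi_n)$ has independent, rotation-invariant entries, and $|\xi_i|^{2d}-1$ is exponentially distributed with mean one. Thus $|\xi_i|\ge1$, and all positive and negative moments of $|\xi_i|$ are finite.

**Theorem 3.1.** *Let $\mathbf x(z,\boldsymbol\xi)\in\mathbb C^n$ be a polynomial in $z$ whose coefficients are Laurent polynomials in $\boldsymbol\xi$, with $\mathbf x(0,\boldsymbol\xi)=\boldsymbol\xi$. Then, for every $\mathcal T\in\mathbb T(\mathbb C^n,m)$,*
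$$2J(\mathcal T)\le\mathbb E\oint\big\|\mathbf x^{[d]}-z\,\mathcal T\mathbf x^d-\boldsymbol\xi^{[d]}\big\|^2 .$$

The proof uses an interpolation determinant, as in [1]. The link between such determinants and the resultant is due to DeMarco and Rumely [6]. Moving the interpolation points along analytic discs is suggested by Poletsky's theory [15].

**Proof.** With $\mathbf x$ fixed, both sides are continuous in $\mathcal T$. By Lemma 2.1(i), we may assume that the eigenvalues are distinct. Put
$$\mathbf P(z,\mathbf u)=\mathbf u^{[d]}-z\mathcal T\mathbf u^d,\qquad\mathbf R(z,\boldsymbol\xi)=\mathbf P(z,\mathbf x(z,\boldsymbol\xi)).$$
For $\mathbf a\in[0,\infty)^n$, let $Q(\mathbf a)$ be the mean of $\oint\|\mathbf R-\boldsymbol\xi^{[d]}\|^2$ over the torus $|\xi_i|^{2d}=1+a_i$. The function $Q$ is continuous.

*Step 1: a determinant vanishing at the reciprocal eigenvalues.* Let $h$ be a large integer. Let $\Lambda$ be the set of exponents of the monomials of degree $d(h+n)$ in $n$ variables, and let $L=|\Lambda|$. Write each $\gamma\in\Lambda$ as $d\alpha+\beta$ with $0\le\beta_i<d$. Then $h\le|\alpha|\le h+n$. The polynomial
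$$p_\gamma(z,\mathbf u)=\mathbf u^\beta\,\mathbf P(z,\mathbf u)^\alpha$$
is a form of degree $d(h+n)$ in $\mathbf u$, and $p_\gamma(0,\mathbf u)=\mathbf u^\gamma$. Let $\Delta(z)$ be the determinant of the $L\times L$ matrix of coefficients of these forms.

Let $\lambda\ne0$ be an eigenvalue. Make a linear change of the variables $\mathbf u$ so that an eigenvector becomes $(0,\ldots,0,1)$. This multiplies $\Delta$ by a nonzero constant. After setting $u_n=1$, each $P_i$ lies in the ideal $(z-1/\lambda,u_1,\ldots,u_{n-1})$, so each $p_\gamma$ lies in its $h$-th power.

Hence the coefficients of a monomial of degree $j\le h$ in $u_1,\ldots,u_{n-1}$ are all divisible by $(z-1/\lambda)^{h-j}$. It follows that $\Delta$ vanishes at $1/\lambda$ to order at least
$$\mu=\sum_{j=0}^h(h-j)\binom{j+n-2}{n-2}=\binom{h+n-1}{n}.$$

*Step 2: interpolation points.* Fix $s>0$. For $\gamma=d\alpha+\beta\in\Lambda$, put $\mathbf a_\gamma=s\alpha/h$. Choose $\boldsymbol\xi_\gamma$ uniformly on the torus $|\xi_{\gamma,i}|^{2d}=1+a_{\gamma,i}$, independently for different $\gamma$. The polynomial
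$$W(z)=\det\big[p_{\gamma'}(z,\mathbf x(z,\boldsymbol\xi_\gamma))\big]_{\gamma',\gamma\in\Lambda}$$
is divisible by $\Delta(z)$. Whenever $W(0)\ne0$, Jensen's formula gives
$$\mu D\,J(\mathcal T)\le\oint\log|W|-\log|W(0)| .\tag{3.1}$$

We have $W(0)=\det[\boldsymbol\xi_\gamma^{\gamma'}]$. For $|w|=1$, replacing every $\xi_{\gamma,i}$ by $w^{\gamma_i}\xi_{\gamma,i}$ preserves the distribution of the points. It turns $W(0)$ into a polynomial in $w$, in which the term of a permutation $\pi$ of $\Lambda$ has degree $\sum_\gamma\langle\gamma,\pi\gamma\rangle$. Only the identity attains the largest degree. The mean of $\log|\cdot|$ of a polynomial over the unit circle is at least the logarithm of the modulus of its leading coefficient. Therefore
$$\mathbb E\log|W(0)|\ge\sum_\gamma\log|\boldsymbol\xi_\gamma^{\gamma}|\ge\frac h{2s}\sum_{\gamma,i}a_{\gamma,i}\log(1+a_{\gamma,i}).\tag{3.2}$$
In particular, $W(0)\ne0$ almost surely.

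*Step 3: an upper bound on the circle.* Let $\phi(w)=0$ for $|w|\le1$, and $\phi(w)=|w|^2-1-\log|w|^2$ for $|w|\ge1$. For $a\ge0$, the function $a\log|w|^2-\phi(w)$ is largest at $|w|^2=1+a$. Thus
$$a\log|w|^2\le\phi(w)-\phi(\sqrt{1+a})+a\log(1+a).$$
On $|z|=1$, the factors $\mathbf x(z,\boldsymbol\xi_\gamma)^\beta$ are bounded by a number $K$ independent of $h$. Expand $W$ into $L!$ products and apply the last inequality to every power of an $R_i$. Each point and each exponent occurs exactly once in each product. Hence
$$\log|W(z)|\le\log(L!K^L)+\frac h{2s}\sum_{\gamma,i}\Big[\phi(R_i(z,\boldsymbol\xi_\gamma))-\phi(\xi_{\gamma,i}^d)+a_{\gamma,i}\log(1+a_{\gamma,i})\Big].\tag{3.3}$$

The function $|w|^2-\phi(w)$ is increasing and convex in $\log|w|$, so it is subharmonic. Since $R_i$ is holomorphic in $z$ and $R_i(0,\boldsymbol\xi)=\xi_i^d$, we get
$$\oint\phi(R_i)-\phi(\xi_i^d)\le\oint|R_i|^2-|\xi_i^d|^2=\oint|R_i-\xi_i^d|^2 .\tag{3.4}$$

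*Step 4: the limit.* Combining (3.1)–(3.4) gives
$$\mu D\,J(\mathcal T)\le\log(L!K^L)+\frac h{2s}\sum_{\gamma\in\Lambda}Q(\mathbf a_\gamma).$$
Divide by $hL$ and let $h\to\infty$. Since $L\sim Dh^{n-1}/(n-1)!$, we have $\mu D/(hL)\to1/n$ and $\log(L!K^L)/(hL)\to0$. The points $\mathbf a_\gamma$ equidistribute in the simplex $\{\mathbf a\ge\mathbf 0:\sum a_i=s\}$. So the mean of $Q$ over this simplex is at least $2sJ(\mathcal T)/n$.

Finally, let $a_1,\ldots,a_n$ be independent exponential variables of mean one. Given their sum $s$, they are uniform on the simplex, and $\mathbb Es=n$. Hence $2J(\mathcal T)\le\mathbb EQ(\mathbf a)$, as claimed. □

## 4 Contractions of Tensors

In this section tensors may have any order at least two. For matrices $A_c$ and $B_c$ we shall use
$$\Big\|\sum_cA_c\otimes B_c\Big\|\le\Big\|\sum_cA_cA_c^*\Big\|^{1/2}\Big\|\sum_cB_c^*B_c\Big\|^{1/2}.\tag{4.1}$$
This holds because the sum is the product of the block row $(A_c\otimes\mathrm{Id})_c$ and the block column $(\mathrm{Id}\otimes B_c)_c$.

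**Lemma 4.1.** *Let $\mathcal X$ be obtained by contracting a nonempty set of legs of $\mathcal A$ with legs of $\mathcal B$, where each of $\mathcal A$ and $\mathcal B$ keeps at least one leg. If $2\le p,q,r\le\infty$ and $1/r=1/p+1/q$, then*
$$\|\mathcal X\|_r\le C(r)\,\|\mathcal A\|_p\|\mathcal B\|_q ,$$
*with $C(2)=C(\infty)=1$.*

**Proof.** Let $K$ denote the contracted legs. The entries of $\mathcal X$ are those of a matrix product, so
$$\|\mathcal X\|_F=\|\mathcal A_K^T\mathcal B_K\|_F .\tag{4.2}$$
The case $r=2$ follows from Hölder's inequality for matrices.

Fix a flattening $X$ of $\mathcal X$. Let $I$ be the set of its row legs that come from $\mathcal A$, and $I'$ the set of its column legs that come from $\mathcal B$. We may assume that both are nonempty. Indeed, if one is empty, then $\mathcal A$ supplies a column leg and $\mathcal B$ supplies a row leg, and we transpose $X$. By (4.1),
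$$\|X\|\le\|\mathcal A_I\|\,\|\mathcal B_{I'}\| .\tag{4.3}$$
This proves the case $r=\infty$.

Let $2<r<\infty$. For $i\ge0$, put $\alpha_i=\max\{\sigma_{2^i}(\mathcal A_I),\sigma_{2^i}(\mathcal A_K)\}$. Form $\mathcal A^i$ from $\mathcal A$ by projecting away the first $2^i-1$ left singular vectors of $\mathcal A_I$ on the legs $I$, and those of $\mathcal A_K$ on the legs $K$. The two projections act on disjoint sets of legs. Hence $\mathcal A^0=\mathcal A$ and
$$\|\mathcal A^i_I\|,\ \|\mathcal A^i_K\|\le\alpha_i,\qquad\|\mathcal A^i-\mathcal A^{i+1}\|_F\le2\cdot2^{i/2}\alpha_i .$$

Define $\beta_i$ and $\mathcal B^i$ in the same way, using $I'$ and $K$. Let $X^i$ be the matrix corresponding to $X$ for the pair $\mathcal A^i,\mathcal B^i$. By (4.3) and (4.2),
$$\|X^i\|\le\alpha_i\beta_i,\qquad\|X^i-X^{i+1}\|_F\le4\cdot2^{i/2}\alpha_i\beta_i .$$
Since $\sigma_{2^j}(X)\le\|X^j\|+2^{-j/2}\|X-X^j\|_F$, we obtain
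$$2^{j/r}\sigma_{2^j}(X)\le4\sum_{i\le j}2^{-(j-i)(1/2-1/r)}\,(2^{i/p}\alpha_i)(2^{i/q}\beta_i).$$
For any matrix $Y$, the $\ell^p$ norm of $(2^{j/p}\sigma_{2^j}(Y))_{j\ge0}$ is within a factor two of $\|Y\|_p$. Young's convolution inequality and Hölder's inequality now give the result. □

A *network* is a loopless multigraph with a tensor at each point, whose legs are the edges at that point. Its *value* is the number obtained by contracting along all edges. The ordering argument below follows the idea that Mingo and Speicher [13] used for graphs of matrices.

**Proposition 4.1.** *Let $\Gamma$ be a 2-connected network with tensors $\mathcal A_v$, and let $k\ge1$. Put $p_v=2k$ at exactly $2k$ points and $p_v=\infty$ at the others. Then*
$$|\operatorname{value}(\Gamma)|\le C\prod_v\|\mathcal A_v\|_{p_v},$$
*where $C$ depends only on $k$ and the number of points. If $k=1$, one can take $C=1$.*

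**Proof.** Every 2-connected graph has an $st$-numbering [9]. This is an ordering $v_1,\ldots,v_M$ in which $v_1$ is adjacent to $v_M$, and every other point has both an earlier and a later neighbour.

Choose $h<M$ so that exactly $k$ of $v_1,\ldots,v_h$ have finite exponent. Contract $\mathcal A_{v_1},\ldots,\mathcal A_{v_h}$ successively. At each step, the new tensor shares a leg with the partial contraction and keeps a leg leading to a later point. The partial contraction keeps the leg from $v_1$ to $v_M$. So Lemma 4.1 applies at each step, and the result has Frobenius norm at most $C\prod_{j\le h}\|\mathcal A_{v_j}\|_{p_{v_j}}$.

Do the same with $v_M,\ldots,v_{h+1}$, and apply the Cauchy–Schwarz inequality to the two results. □

## 5 An Upper Bound for the E-Determinant

Let $\mathcal S\in\mathbb T(\mathbb C^n,m)$. The system $\mathbf x^{[d]}-z\mathcal S\mathbf x^d=\boldsymbol\xi^{[d]}$ has a formal solution $\sum_{l\ge0}z^l\mathbf x^{(l)}$ with $\mathbf x^{(0)}=\boldsymbol\xi$. It is found by iterating
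$$x_i=\sum_{c\ge0}\binom{1/d}{c}z^c\,\xi_i^{1-dc}\,\big((\mathcal S\mathbf x^d)_i\big)^c .\tag{5.1}$$
We shall insert a truncation of this series into Theorem 3.1. Its terms are indexed by trees.

**Definition 5.1.** A *tree of weight* $w\in\{1,d\}$ is a finite rooted plane tree with two kinds of points, called *vertices* and *nodes*, subject to the following rules.

- The root is a vertex. A vertex $v$ has $c_v\ge0$ children, all of them nodes.
- A node has exactly $d$ children, all of them vertices. It carries a tensor of order $m$, with the first leg attached to its parent and the other legs to its children.
- The *charge* of a vertex is $e_v=1-dc_v$, except at the root, where it is $e_v=w-dc_v$.

Such a tree defines a random vector $\boldsymbol\tau$ by
$$\tau_i=\sum_\iota\ \prod_{\text{nodes}}(\text{the entry of the node's tensor selected by }\iota)\ \prod_v\xi_{\iota(v)}^{e_v}.$$
The sum is over the maps $\iota$ from the vertices to $\{1,\ldots,n\}$ that send the root to $i$.

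By induction, a vertex other than the root, together with all its descendants, has total charge $1$.

**Lemma 5.1.** *Let a tree of weight $d$ have $l$ nodes, carrying $\mathcal A_1,\ldots,\mathcal A_l$ in any order. For $1\le k\le l$,*
$$\mathbb E\|\boldsymbol\tau\|^2\le C(m,l)\prod_{j\le k}\|\mathcal A_j\|_{2k}^2\prod_{j>k}\|\mathcal A_j\|_\infty^2 .$$
*For $k=1$ one can take $C(m,l)=(cl)^{cl}$, where $c$ depends only on $m$.*

**Proof.** Glue the tree to a mirror copy at the root. In the copy, conjugate the tensors and the powers of $\xi$, and reverse the signs of the charges. The common root gets charge zero. The doubled tree has $V=2dl+1$ vertices and total charge zero, and
$$\mathbb E\|\boldsymbol\tau\|^2=\sum_\iota\ \prod_{\text{nodes}}(\text{entry})\cdot\mathbb E\prod_vg_v(\xi_{\iota(v)}).$$
Here $g_v(\zeta u)=\zeta^{e_v}g_v(u)$ for $|\zeta|=1$, and $|g_v(u)|\le|u|^{2d}$ for $|u|\ge1$.

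Expand the last expectation into joint cumulants. By independence, a cumulant vanishes unless $\iota$ is constant on its block. Hence
$$\mathbb E\|\boldsymbol\tau\|^2=\sum_{\Pi}\Big(\prod_{B\in\Pi}\kappa_B\Big)Z_\Pi .\tag{5.2}$$
In this formula $\Pi$ runs over the partitions of the vertices, and $\kappa_B$ is the joint cumulant of $(g_v(\xi_1))_{v\in B}$. The number $Z_\Pi$ is the sum of the products of entries over all $\iota$ that are constant on each block. The cumulants do not depend on $n$. By rotation invariance, $\kappa_B=0$ unless $B$ has total charge zero.

Fix a partition whose blocks all have charge zero. Identify the vertices in each block, and call the resulting connected graph $H$. We claim that *$H$ stays connected when any node $\nu$ is deleted.*

Deleting $\nu$ cuts the doubled tree into $d+1$ pieces. Up to a common sign, their charges are $1,\ldots,1,-d$. A component of $H-\nu$ is a union of pieces. Its vertices form a union of blocks, so its charge is zero. The only nonempty family of pieces with charge zero is the whole family, which proves the claim.

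In particular, each block meets $b\ge2$ legs. Replace the block by a cycle of $b$ identity tensors of order three, one attached to each leg. For $b=2$ the cycle is a double edge. This gives a network $\Gamma$ with value $Z_\Pi$.

The network $\Gamma$ is 2-connected. Deleting a node leaves it connected, by the claim. Suppose instead that we delete an identity tensor, attached to the node $\nu$. Its cycle becomes a path, so the points other than $\nu$ remain connected, again by the claim. The node $\nu$ is joined to them by its other legs.

Every flattening of an identity tensor has operator norm one. Apply Proposition 4.1 with exponent $2k$ at $\mathcal A_1,\ldots,\mathcal A_k$ and their mirror images. With (5.2), this proves the inequality.

For $k=1$, the constant in Proposition 4.1 is one. There are at most $V^V$ partitions. For a block of size $b$, the formula for cumulants in terms of moments gives
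$$|\kappa_B|\le b^b\,\mathbb E|\xi_1|^{2db}\le b^b\cdot3\,b! .$$
So we can take $C(m,l)=(3V^3)^V$. □

**Proposition 5.1.** *Let $\mathcal S,\mathcal G\in\mathbb T(\mathbb C^n,m)$, and let $k\ge1$ be an integer.*

*(i) If $\|\mathcal S\|_\infty\le M$, then $J(\mathcal S+\mathcal G)\le C(m,k,M)\big(\|\mathcal S\|_{2k}^{2k}+\|\mathcal G\|_F^2\big)$.*

*(ii) If $\|\mathcal S\|_\infty\le1$, then $J(\mathcal S)\le(ck)^{ck}\,\|\mathcal S\|_F^2\,\|\mathcal S\|_\infty^{2k-2}$, where $c\ge1$ depends only on $m$.*

**Proof.** By (5.1), $\mathbf x^{(l)}$ is a linear combination of the vectors of the trees of weight $1$ with $l$ nodes, all carrying $\mathcal S$. The coefficients are $\prod_v\binom{1/d}{c_v}$, of modulus at most one. These trees have $ml$ edges, so there are at most $4^{ml}$ of them.

Apply Theorem 3.1 to $\mathcal S+\mathcal G$, with $\mathbf x=\sum_{l<k}z^l\mathbf x^{(l)}$. The error is
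$$\big(\mathbf x^{[d]}-z\mathcal S\mathbf x^d-\boldsymbol\xi^{[d]}\big)-z\,\mathcal G\mathbf x^d ,$$
and the bracket is divisible by $z^k$.

Multiplying $d$ tree vectors of weight $1$ entrywise amounts to gluing the trees at their roots. Applying a tensor to them amounts to attaching the trees to a new node below a new root. Both operations give trees of weight $d$.

So the bracket is a combination of at most $2(k4^{mk})^d$ terms $z^l\boldsymbol\tau$, with coefficients of modulus at most one. Each tree has $l$ nodes carrying $\mathcal S$, where $k\le l\le dk$. Lemma 5.1 gives $\mathbb E\|\boldsymbol\tau\|^2\le C\|\mathcal S\|_{2k}^{2k}$ for these trees.

The term $z\mathcal G\mathbf x^d$ is a similar combination of trees, in which one node carries $\mathcal G$ and the rest carry $\mathcal S$. For these, the case $k=1$ of Lemma 5.1 gives $\mathbb E\|\boldsymbol\tau\|^2\le C\|\mathcal G\|_F^2$. The triangle inequality in $L^2$ proves (i).

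For (ii), take $\mathcal G=0$ and apply the case $k=1$ of Lemma 5.1 to every tree in the bracket. □

Combining this with Section 2 gives our main estimate for the mean (2.1).

**Theorem 5.1.** *Let $\mathcal T=\mathcal S+\sum_I\mathcal H^I$, with one tensor $\mathcal H^I$ for each flattening $I$, and suppose that $\|\mathcal S\|_\infty\le M$. For every integer $k\ge1$,*
$$J(\mathcal T)\le C(m,k,M)\Big(\|\mathcal S\|_{2k}^{2k}+\sum_I\sum_j\log\big(1+\sigma_j(\mathcal H^I_I)^2\big)\Big).$$

**Proof.** Apply Proposition 2.1 to each $\mathcal H^I$ in turn, with the flattening $I$. Then apply Proposition 5.1(i), with $\mathcal G$ the sum of the resulting tensors. Both $\min(\sigma,1)^2$ and $\log^+\sigma$ are at most $2\log(1+\sigma^2)$. □

## 6 Inequalities for the Eigenvalues

We prove Theorem 1.1 by choosing a decomposition of $\mathcal T/r$ for each $r>0$ and using (2.2).

### 6.1 Weyl's Inequality for $p<2$

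Fix $I$. In Theorem 5.1 take $\mathcal H^I=\mathcal T/r$ and all other terms zero. Then
$$J(\mathcal T/r)\le C\sum_j\log\big(1+\sigma_j(\mathcal T_I)^2/r^2\big).$$
For $0<p<2$, the integral $\int_0^\infty\log(1+\sigma^2/r^2)\,r^{p-1}dr$ is a finite constant times $\sigma^p$. This proves the first case of Theorem 1.1(ii). □

### 6.2 Schur's Inequality

At $p=2$ the last integral diverges, and we need the term $\mathcal S$. We choose it by convex duality. The argument is a form of the principle, from interpolation theory [11], that a Hilbert space lies midway between a space and its dual.

Regard $\mathbb T(\mathbb C^n,m)$ as a real Euclidean space, with inner product $\langle\cdot,\cdot\rangle$. Define closed convex functions by
$$\Phi_I(\mathcal S)=\begin{cases}\frac14\|\mathcal S_I\|_4^4,&\|\mathcal S_I\|\le1,\\+\infty,&\text{otherwise},\end{cases}\qquad\Phi=\sum_I\Phi_I ,$$
and put
$$F(\mathcal X)=\min_{\mathcal S}\Big\{\Phi(\mathcal S)+\tfrac12\|\mathcal X-\mathcal S\|_F^2\Big\}.$$
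By Moreau's theorem [17, Theorem 31.5], the minimizer $\mathcal S$ is unique and $F$ is continuously differentiable. Its gradient is $\mathcal H=\mathcal X-\mathcal S$, and $\mathcal H$ is a subgradient of $\Phi$ at $\mathcal S$. Every $\Phi_I$ is finite near zero. So $\mathcal H=\sum_I\mathcal H^I$, where $\mathcal H^I$ is a subgradient of $\Phi_I$ at $\mathcal S$ [17, Theorem 23.8].

For $0<\theta<1$ we have $\theta^4\Phi(\mathcal S)=\Phi(\theta\mathcal S)\ge\Phi(\mathcal S)-(1-\theta)\langle\mathcal H,\mathcal S\rangle$. Letting $\theta\to1$ gives
$$\langle\mathcal H,\mathcal S\rangle\ge4\Phi(\mathcal S)\ge\|\mathcal S\|_4^4 .\tag{6.1}$$

Next, let $\sigma_j=\sigma_j(\mathcal H^I_I)$. Let $\mathcal Y_I$ have the same singular vectors as $\mathcal H^I_I$, with singular values $\min(\sigma_j,1)$. The subgradient inequality gives
$$\langle\mathcal H^I,\mathcal S\rangle\ge\langle\mathcal H^I,\mathcal Y\rangle-\Phi_I(\mathcal Y)\ge\frac34\sum_j\min(\sigma_j^2,\sigma_j)\ge\frac34\sum_j\log(1+\sigma_j^2).\tag{6.2}$$
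By (6.1), (6.2) and Theorem 5.1 with $k=2$ and $M=1$,
$$J(\mathcal X)\le C\,\langle\mathcal H,\mathcal S\rangle .$$

Now take $\mathcal X=\mathcal T/r$, and denote its two parts by $\mathcal S_r$ and $\mathcal H_r$. Using (6.1) again,
$$\frac{d}{dr}\big[r^2F(\mathcal T/r)\big]=2rF(\mathcal T/r)-\langle\mathcal H_r,\mathcal T\rangle=r\big[2\Phi(\mathcal S_r)-\langle\mathcal H_r,\mathcal S_r\rangle\big]\le-\frac r2\langle\mathcal H_r,\mathcal S_r\rangle .$$
Since $0\le r^2F(\mathcal T/r)\le\frac12\|\mathcal T\|_F^2$ for all $r$, it follows that
$$\int_0^\infty J(\mathcal T/r)\,r\,dr\le C\int_0^\infty\langle\mathcal H_r,\mathcal S_r\rangle\,r\,dr\le C\|\mathcal T\|_F^2 .$$
By (2.2), this proves Theorem 1.1(i). □

### 6.3 Weyl's Inequality for $p>2$

Here we must remove the large singular values of all flattenings at once. Truncating one flattening may enlarge another, so the order of the truncations matters.

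**Lemma 6.1.** *Let $\varepsilon^2=\max_I\sum_j\max(\sigma_j(\mathcal T_I)-1,0)^2$. Then $\mathcal T=\mathcal S+\mathcal G$ with $\|\mathcal S\|_\infty\le M$ and $\|\mathcal G\|_F\le M\varepsilon$, where $M$ depends only on $m$.*

**Proof.** For each $I$, the Frobenius distance from $\mathcal T$ to the set $\{\mathcal Y:\|\mathcal Y_I\|\le1\}$ is at most $\varepsilon$. Up to transposition, it suffices to consider the sets $I$ with $|I|\le m/2$. Treat them in order of nondecreasing size, starting from $\mathcal X=\mathcal T$.

Suppose that $\|\mathcal X-\mathcal T\|_F\le M\varepsilon$, and that $\|\mathcal X_K\|\le M$ for all the sets $K$ treated so far. Let $I$ be the next set. Take a singular value decomposition $\mathcal X_I=\sum_a\sigma_a\mathbf u_a\otimes\mathbf v_a$. Let $\mathcal H$ be the sum of the terms with $\sigma_a>2$, and put $\mathcal X'=\mathcal X-\mathcal H$. Then $\|\mathcal X'_I\|\le2$, and
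$$\|\math H\|_F\le2\Big(\sum_a\max(\sigma_a-1,0)^2\Big)^{1/2}\le2(M+1)\varepsilon .$$

It remains to bound $\|\mathcal X'_K\|$ for an earlier set $K$. The tensor $\mathcal X'$ is obtained from $\mathcal X$ by an orthogonal projection on the legs $I$, and also by one on the legs $I^c$. If $K\subset I$ or $K\subset I^c$, one of these projections acts only on the column indices of $\mathcal X_K$. Hence $\|\mathcal X'_K\|\le M$.

Otherwise, since $|K|\le|I|$, both $K\setminus I$ and $I\setminus K$ are nonempty and smaller than $I$. They have therefore been treated already. Reshape $\mathbf u_a$ into a matrix $U_a$ with row legs $I\cap K$ and column legs $I\setminus K$. Reshape $\mathbf v_a$ into a matrix $V_a$ with row legs $K\setminus I$ and column legs $I^c\setminus K$. Then $\mathcal H_K=\sum_a\sigma_aV_a\otimes U_a$, summed over $\sigma_a>2$. By orthonormality of the singular vectors,
$$\Big\|\sum_a\sigma_a^2V_aV_a^*\Big\|=\|\mathcal X_{K\setminus I}\|^2\le M^2,\qquad\Big\|\sum_a\sigma_a^2U_a^*U_a\Big\|=\|\mathcal X_{I\setminus K}\|^2\le M^2 .$$
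Since $\sigma_a\le\sigma_a^2/2$ for the terms of $\mathcal H$, inequality (4.1) gives $\|\mathcal H_K\|\le M^2/2$. Thus $\|\mathcal X'_K\|\le M+M^2/2$.

So $\mathcal X'$ satisfies the induction hypothesis with a larger $M$. There are fewer than $2^m$ steps, and we let $\mathcal S$ be the final tensor. □

Fix an integer $k$ with $2k>p$, and take $\mathcal S$ and $\mathcal G$ from the lemma. For each $I$, let $Y$ be the matrix $\mathcal T_I$ with every singular value $\sigma$ replaced by $\min(\sigma,1)$. The matrix $\mathcal S_I-Y$ has operator norm at most $M+1$ and Frobenius norm at most $(M+1)\varepsilon$. Hence
$$\|\mathcal S_I\|_{2k}^{2k}\le C\big(\|Y\|_{2k}^{2k}+\varepsilon^2\big).$$
Proposition 5.1(i) now gives, for every tensor $\mathcal T$,
$$J(\mathcal T)\le C\sum_I\sum_j\min\big(\sigma_j(\mathcal T_I)^{2k},\,\sigma_j(\mathcal T_I)^2\big).$$
Apply this to $\mathcal T/r$. Since $2<p<2k$, the integral $\int_0^\infty\min\big((\sigma/r)^{2k},(\sigma/r)^2\big)r^{p-1}dr$ is a finite constant times $\sigma^p$. By (2.2), this finishes the proof of Theorem 1.1. □

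## 7 Sharpness

**The factor $(m-1)^{n-1}$.** Each diagonal entry of a diagonal tensor occurs $D$ times as an eigenvalue [8, Section 6]. The moduli of these entries are the singular values of every flattening, apart from zeros. So $\sum_j|\lambda_j|^p=D\|\mathcal T_I\|_p^p$ for all $I$ and $p$.

**The maximum over flattenings.** When $p>2$, every flattening is needed.

**Proposition 7.1.** *Fix $I$ and $p>2$. For every $n$ there is $\mathcal T\in\mathbb T(\mathbb C^n,m)$ such that*
$$\|\mathcal T_K\|_p^p\le n\quad\text{for all }K\ne I,I^c,\qquad\text{while}\qquad\frac1D\sum_j|\lambda_j|^p\ge d^{-p}n^{p/2}.$$

**Proof.** We may assume that $I$ contains the first leg. Put $a=|I|-1$ and $b=d-a\ge1$. Let an entry of $\mathcal T$ be $n^{-1/2}$ if its indices in $I$ are all equal and its indices in $I^c$ are all equal. Let the other entries be zero.

If $K$ splits exactly one of $I$ and $I^c$, then $\mathcal T_K$ has $n$ nonzero singular values, all equal to $1$. If it splits both, there are $n^2$, all equal to $n^{-1/2}$. This gives the first bound.

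The polynomial $\psi(\lambda)$ is the resultant of the forms $x_i^a\big(\lambda x_i^b-n^{-1/2}\sum_jx_j^b\big)$. By the standard rules for resultants [5, Chapter 3], it is a product over the subsets of $\{1,\ldots,n\}$, recording which equations contribute their second factor. A subset of size $l\ge1$ gives
$$\big(\lambda^{l-1}(\lambda-l/\sqrt n)\big)^{a^{n-l}b^{l-1}},$$
where $0^0=1$. Hence, by convexity,
$$\sum_j|\lambda_j|^p=\sum_{l=1}^n\binom nl a^{n-l}b^{l-1}\Big(\frac l{\sqrt n}\Big)^p\ge\frac{d^n}b\Big(\frac{b\sqrt n}d\Big)^p\ge D\,d^{-p}n^{p/2}.\qquad\square$$

**The dependence on $p$.** The all-ones tensor has the eigenvalue $n^{m-1}$, while $\|\mathcal T\|_p=n^{m/2}$ for all $p$. So there is no dimension-free inequality at $p=\infty$, and necessarily $C_{m,p}^{1/p}\to\infty$ as $p\to\infty$.

**The dependence on $m$.** Let $n=2$, $a+b=d$ and $b\ge1$. Take $\mathcal T$ symmetric in its last $d$ legs, with $\mathcal T\mathbf x^d=(x_1^ax_2^b,\ x_1^bx_2^a)$. Then $\psi(\lambda)=\lambda^{2a}(\lambda^2-1)^b$ and $\|\mathcal T\|_F^2=2/\binom db$. Hence $C_m\ge\binom{d-1}{b-1}$ for every $b$, so $C_m$ must grow at least exponentially with $m$.

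## 8 Some Applications

The adjacency tensor of an $m$-uniform hypergraph has entry $1/(m-1)!$ at every ordering of an edge, and zero elsewhere. Its spectral radius is at least the average degree $\bar\delta$ [4]. The next result shows that most of its eigenvalues are of order at most $\sqrt{\bar\delta}$, as for graphs.

**Corollary 8.1.** *The eigenvalues of every $m$-uniform hypergraph satisfy*
$$\frac1N\sum_j|\lambda_j|^2\le\frac{C_m}{(m-1)!}\,\bar\delta .$$

**Proof.** The squared Frobenius norm of the adjacency tensor is $n\bar\delta/(m-1)!$. Apply Theorem 1.1(i). □

Although the spectral radius can be much larger than $\|\mathcal T\|_\infty$, only a small proportion of the eigenvalues can be.

**Corollary 8.2.** *There are $C,\gamma>0$, depending only on $m$, such that for all $\mathcal T\in\mathbb T(\mathbb C^n,m)$ and $t>0$,*
$$\frac1N\,\#\big\{j:|\lambda_j|>t\,\|\mathcal T\|_\infty\big\}\le C\exp(-t^\gamma).$$

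**Proof.** We may assume that $\|\mathcal T\|_\infty=1$ and that $t$ is large. The flattening along the first leg has $n$ rows, so $\|\mathcal T\|_F^2\le n$. By Proposition 5.1(ii), the proportion in question is at most
$$\frac1nJ(e\mathcal T/t)\le(ck)^{ck}(e/t)^{2k}.$$
Take $\gamma=1/c$ and $k=\lceil t^\gamma\rceil$. The bound is then at most $\big((2c)^ce^2/t\big)^k\le e^{-k}$. □

The trace formula in [8, Section 7], which builds on work of Morozov and Shakirov, is the power series identity
$$\log\operatorname{Edet}(\mathcal E-z\mathcal T)=-\sum_{l\ge1}\frac{\operatorname{Tr}_l(\mathcal T)}l\,z^l .$$
Even when $\|\mathcal T\|_\infty=1$, its radius of convergence can tend to zero as $n$ grows. Nevertheless, its truncations approximate $\frac1N\log|\operatorname{Edet}|$ in the mean, uniformly in $n$.

**Corollary 8.3.** *For an integer $k\ge2$, put*
$$\Theta_k(\mathcal T)=\log|\operatorname{Edet}(\mathcal E-\mathcal T)|+\operatorname{Re}\sum_{l=1}^{k-1}\frac{\operatorname{Tr}_l(\mathcal T)}l .$$
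*Then both $\Theta_k(\mathcal T)$ and $\oint|\Theta_k(z\mathcal T)|$ are at most $C(m,k)\,D\,\|\mathcal T\|_k^k$, and hence at most $C(m,k)\,N\,\|\mathcal T\|_\infty^k$.*

**Proof.** The trace formula gives $\operatorname{Tr}_l(\mathcal T)=\sum_j\lambda_j^l$. So $\Theta_k(\mathcal T)=\sum_j\theta(\lambda_j)$, where
$$\theta(w)=\log|1-w|+\operatorname{Re}\sum_{l=1}^{k-1}\frac{w^l}l\le c_k|w|^k .$$
Moreover $\oint\theta(zw)=\log^+|w|\ge0$, so $\oint|\theta(zw)|\le2c_k|w|^k$. Now apply Theorem 1.1, and note that $\|\mathcal T\|_k^k\le\|\mathcal T\|_F^2\|\mathcal T\|_\infty^{k-2}\le n\|\mathcal T\|_\infty^k$. □

## 9 Final Remarks

We have shown that the singular values of the flattenings control every moment of the spectrum of a tensor, with constants independent of the dimension. Several questions remain open.

- What is the best constant in Schur's inequality? We conjecture that it equals one if $\|\mathcal T\|_F^2$ is replaced by the sum of the squared moduli of the coefficients of the polynomials $\mathcal T\mathbf x^d$. For $n=2$ this follows from Sylvester's matrix, but our method does not give it in general.
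- What is the best exponent $\gamma$ in Corollary 8.2? The all-ones tensor shows that it is at most $2/(m-2)$.
- Theorem 1.1 compares the spectrum of $\mathcal T$ with that of the zero tensor. Can the method of Section 3 compare the spectra of two nearby tensors, as Cooper asks in [3]?
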